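# Nearest Stabilizer Product State Problems on Lattices Need Nearly Exponential Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an $n$-qubit graph state on a two-dimensional lattice, with short-range edges and a large enough constant number of qubits per site. How long does it take to compute its largest fidelity with a product state? Grier, Pashayan and Schaeffer showed that, on general stabilizer inputs, this problem is NP-complete for seven sets of single-qubit stabilizer states. We show that under the Exponential Time Hypothesis (ETH) the lattice barely helps. Neither these seven problems nor the geometric measure of entanglement can be solved in time $2^{o(n/\log n)}$, although any one overlap takes only $2^{O(\sqrt n)}$. Under the same hypothesis, the optimal runtime exponent for the seven problems on strips of width $w$ is $\Theta(w^2)$. In every dimension $d\ge2$, the optimal exponent for estimating the log-fidelity to within $\epsilon n$ is $\epsilon^{-d}$, up to logarithmic factors. The two-dimensional bounds also hold for planar graphs if some qubits may be left unmeasured.

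## 1 Introduction

Geometry usually makes hard problems easier. A two-dimensional system of $n$ particles can be split by removing $O(\sqrt n)$ of them. This leads to $2^{O(\sqrt n)}$-time algorithms for tasks as different as finding a minimum vertex cover [LT80] and contracting a tensor network [MS08].

Grier, Pashayan and Schaeffer [GPS26] recently classified the complexity of finding the stabilizer product state nearest to a given stabilizer state. They also found a family of inputs on which the problem becomes vertex cover, and so can be solved much faster than by exhaustive search. This work asks how far such savings can extend to states with short-range entanglement. We find that, under ETH, the most naive algorithms already have nearly the best possible exponents.

### 1.1 Problem Statement and Summary of Results

Let $G=(V,E)$ have $n$ vertices, let $Q\subseteq V$ be a set of *measured* qubits, and let $S$ be a closed set of single-qubit pure states. We study

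$$
E_S(G,Q):=-\log_2\ \max_{\phi_v\in S}\Big\|\Big(\bigotimes_{v\in Q}\langle\phi_v|\otimes I\Big)|G\rangle\Big\|_2^2 ,
$$

and write $E_S(G)$ when $Q=V$.

When $S$ consists of stabilizer states, this is the nearest stabilizer product state (NSPS) problem of [GPS26] on graph state inputs. Up to Clifford symmetry there are nine such sets. Two give problems in P. The others, labeled $110$, $111$, $210$, $211$, $220$, $221$ and $222$, give NP-complete problems. We call their representatives in [GPS26] the *seven hard sets*. Each contains $|0\rangle$ and $|+\rangle$. When $S$ consists of all pure states, $E_S(G)$ is the geometric measure of entanglement [WG03].

**Definition 1 (Lattice graph).** Fix a constant $c$. A *$d$-dimensional lattice graph* is a graph given with a placement of its vertices on the sites of $\mathbb Z^d$, at most $c$ per site, such that adjacent vertices occupy equal or neighboring sites. For $d=2$, it has *width* $w$ if it lies in the strip $\mathbb Z\times[w]$.

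These graph states are prepared by geometrically local Clifford circuits of constant depth. Table 1 summarizes our results.

**Table 1.** Runtimes for the seven hard sets on lattice graphs, omitting factors polynomial in $n$. The lower bounds hold for large enough constants $c$ and $\kappa$.

| Task | Achievable | Impossible under ETH | Reference |
|---|---|---|---|
| Exact, $d=2$ | $2^{O(n)}$ (exhaustive search) | $2^{o(n/\log n)}$ | Theorem 5 |
| Exact, $d=2$, width $w$ | $2^{O(w^2)}$ | $2^{o(w^2)}$ | Theorems 4, 5 |
| Error $\epsilon n$, $d\ge2$ | $2^{O(\epsilon^{-d})}$ | $2^{O(\epsilon^{-d}/\log^\kappa(1/\epsilon))}$ | Theorems 4, 5 |

The lower bounds hold with every qubit measured, and for every $S$ containing $|0\rangle$ and $|+\rangle$. In particular, they apply to the geometric measure. If $Q$ is part of the input, as it is in [GPS26], the two-dimensional bounds hold even for lattice graphs that are planar (Theorem 10). We leave open the planar case with $Q=V$, and whether the factor $\log n$ can be removed.

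The idea is that $O(w)$ qubits crossing a cut can carry a stabilizer state whose description has $w^2$ bits. We use this to compare two distant $w\times w$ arrays of bits with only $2w$ wires. The rank of their difference then appears in the log-fidelity.

### 1.2 Motivation and Relation to Other Work

*NSPS and vertex cover:* The hard instances of [GPS26] for the sets $220$ and $222$ are 3-subdivisions, on which $E_S$ equals the vertex cover number. Planar instances of this form can be solved in time $2^{O(\sqrt n)}$ [LT80] and approximated in time $2^{O(1/\epsilon)}n$ [Bak94]. Those instances therefore cannot give our planar lower bounds, and we use a different reduction.

*The geometric measure:* Computing this quantity is NP-hard for general tensors [HL13]. Dartois and Zémor [DZ25] gave a polynomial-time algorithm for CSS states, which covers bipartite graph states. Its value per site is also estimated numerically for two-dimensional tensor network states [AWSR25]. The last row of Table 1 limits any such method with a worst-case guarantee.

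*Lower bounds in terms of width:* Bergougnoux, Korhonen and Nederlof [BKN23] encoded $\Omega(w^2)$ Boolean variables in a subspace of $\mathbb F_2^w$. They used this to rule out, under ETH, $2^{o(w^2)}\mathrm{poly}(n)$-time algorithms for independent set at rank-width $w$. A quadratic exponent is also necessary, under Strong ETH, for matrix completion at pathwidth $w$ [Min26]. We use the same source of information capacity. A width bound alone does not give a nearly exponential bound in $n$, however. For that, the whole instance must fit on about $w^2$ lattice sites. Planar subgraph isomorphism has a lower bound of the same form as ours, by a different argument [BNZ16].

*Other borrowed ideas:* Marx [Mar07] used short probabilistically checkable proofs (PCPs) to prove that planar approximation schemes are nearly optimal. Routing networks are a standard way to give a constraint graph a regular shape [PS94]. The counting in Lemma 8 is in the spirit of minrank bounds for random graphs [GRW18].

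## 2 Technical Background

*Graph states:* We use the expansion
$$|G\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^V}(-1)^{\sum_{uv\in E}x_ux_v}|x\rangle .$$
All linear equations below are homogeneous and over $\mathbb F_2$. All ranks are over $\mathbb F_2$.

*Formulas:* A CNF formula $F$ is *sparse* if each clause has at most three variables and each variable occurs in at most $\Delta$ clauses, where $\Delta$ is a large enough absolute constant. Let $\mathrm{unsat}(F)$ be the least number of clauses that an assignment can violate.

ETH asserts that, for some $\delta>0$, no deterministic algorithm solves $N$-variable 3-SAT in time $O(2^{\delta N})$. It implies that satisfiability of sparse formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ [IPZ01].

For approximation we use quasilinear PCPs, combined with the standard expander reduction to bounded occurrence.

**Theorem 2 ([Din07, BS08, PY91]).** *There are constants $a\ge1$ and $\gamma>0$ and a polynomial-time map with the following property. It takes a 3-CNF formula $F_0$ with $M_0$ clauses to a sparse formula $F$ with $M$ clauses, where $M_0\le M=O(M_0\log^aM_0)$. If $F_0$ is satisfiable, so is $F$. Otherwise $\mathrm{unsat}(F)\ge\gamma M$.*

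*Routing:* We use the Beneš network in the following form.

**Theorem 3 ([Ben64, Wak68]).** *Given a permutation $\pi$ of $\{0,1\}^\ell$, one can compute in time $2^{O(\ell)}$ permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2\ell-1}=\pi$ such that, for all $t\ge1$ and all $x$, the strings $\pi_{t-1}(x)$ and $\pi_t(x)$ agree outside bit $\min\{t,2\ell-t\}$.*

## 3 Complexity Results

Section 3.1 gives the algorithms. Section 3.2 proves the lower bounds for lattice graphs, and Section 3.3 extends them to planar graphs. Implied constants may depend on $c$ and $d$.

### 3.1 Easy upper bounds

**Theorem 4.** *Let $S$ be one of the seven hard sets, let $G$ be a $d$-dimensional lattice graph, and let $Q\subseteq V$.*

1. *If $d=2$ and $G$ has width $w$, then $E_S(G,Q)$ can be computed in time $2^{O(w^2)}\mathrm{poly}(n)$.*
2. *For $0<\epsilon\le1/2$, it can be estimated to within $\epsilon n$ in time $2^{O(\epsilon^{-d})}\mathrm{poly}(n)$.*

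*If instead $S$ consists of all pure states, part 2 holds with time $2^{O(\epsilon^{-d}\log(1/\epsilon))}\mathrm{poly}(n)$.*

*Proof.* For part 1, sweep along the strip. By stage $j$ we have prepared the first $j+1$ columns and applied every CZ gate touching the first $j$. We have also projected the measured qubits of the first $j$ columns and traced out all qubits of those columns.

What remains is a nonnegative multiple of a mixed stabilizer state on at most $cw$ qubits. There are $2^{O(w^2)}$ such states, and for each we keep the largest attainable multiple. The next stage tries at most $6^{cw}$ projections on each state, using the stabilizer formalism [AG04].

For part 2, we claim that toggling one edge $uv$ changes $E_S$ by at most $6$. Write $\mathrm{CZ}=\frac12(I+Z_u+Z_v-Z_uZ_v)$. A $Z$ on an unmeasured qubit does not affect the norm. A $Z$ on a measured qubit replaces $\phi_v$ by another unit vector. Every unit vector is a combination of $|0\rangle$ and $|+\rangle$ with coefficients of modulus at most $\sqrt2$. Hence the maximum norm changes by a factor of at most $\frac12(1+2\sqrt2)^2<8$, which proves the claim.

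Partition $\mathbb Z^d$ into cubes of side $\ell$. The graph has $O(n)$ edges, so one of the $\ell$ diagonal shifts of this partition cuts only $O(n/\ell)$ edges. For a suitable $\ell=O(1/\epsilon)$, deleting them changes $E_S$ by at most $\epsilon n/2$. Since $E_S$ is additive over disjoint unions, we finish by exhaustive search in each cube.

When $S$ consists of all states, search a $\delta$-net of size $\mathrm{poly}(1/\delta)$ instead. On such a net, any linear map attains at least $1-\delta$ times its operator norm. Restricting the qubits to the net one at a time therefore increases $E_S$ by at most $-2n\log_2(1-\delta)\le4\delta n$. Take $\delta=\epsilon/16$. ∎

### 3.2 Hardness on lattices

**Theorem 5.** *Assume ETH. For each $d\ge2$ there are constants $c$ and $\kappa$ such that the following hold on $d$-dimensional lattice graphs, for every $S$ containing $|0\rangle$ and $|+\rangle$.*

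1. *For $d=2$, no deterministic algorithm estimates $E_S(G)$ to within $1/3$ in time $2^{o(n/\log n)}$, or in time $2^{o(w^2)}\mathrm{poly}(n)$ at width $w$.*
2. *No deterministic algorithm, given $G$ and $0<\epsilon\le1/2$, estimates $E_S(G)$ to within $\epsilon n$ in time $2^{O(\epsilon^{-d}/\log^\kappa(1/\epsilon))}\mathrm{poly}(n)$.*

We first translate the problem into linear algebra. We then build a gadget that chooses among several systems of equations, and use it to lay out a formula on the lattice.

#### 3.2.1 From product states to linear equations

A *pair system* consists of a set $Y$ of variables, a set $C$ of linear equations called *checks*, and a set $P$ of disjoint pairs of variables. Write the checks as $Ay=0$.

A subspace $K\subseteq\ker A$ is *feasible* if its projection onto each pair has dimension at most one. It is *axial* if each pair contains a variable that vanishes on $K$. Let $\nu$ and $\nu_0$ be the largest dimensions of a feasible and an axial subspace, respectively. Clearly $\nu_0\le\nu$.

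A pair system defines two graphs.

- The graph $G_1$ has vertex set $Y\cup C$. Each check is joined to its variables, and the two variables of each pair are joined.
- The graph $G_2$ consists of two copies of $G_1$, with extra edges so that both copies of a check are joined to both copies of each of its variables.

**Lemma 6.** *If $\nu_0=\nu$ and $S$ contains $|0\rangle$ and $|+\rangle$, then*
$$E_S(G_1,Y)=|Y|-\nu,\qquad E_S(G_2)=2(|Y|-\nu).$$

*Proof.* Put $q(s)=\sum_{\{u,v\}\in P}s_us_v$. For $z\in\mathbb F_2^C$, let $|h_z\rangle$ be the Hadamard transform of $|z\rangle$. Then

$$
|G_1\rangle=2^{-|Y|/2}\sum_s(-1)^{q(s)}|s\rangle|h_{As}\rangle,
$$
$$
|G_2\rangle=2^{-|Y|}\sum_{s,s'}(-1)^{q(s)+q(s')}|s\rangle|s'\rangle|h_{A(s+s')}\rangle|h_{A(s+s')}\rangle .
$$

For families $\alpha,\alpha'$ of unit vectors in $\mathbb C^2$ indexed by $Y$, define

$$
\Omega_z(\alpha,\alpha')=\sum_{s,s':\,A(s+s')=z}(-1)^{q(s)+q(s')}\prod_{v\in Y}\alpha_v(s_v)\,\alpha'_v(s'_v).
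$$

For product states $\phi,\phi'$ on $Y$ and $\chi,\chi'$ on $C$, we have

$$
\|(\langle\phi|\otimes I)|G_1\rangle\|_2^2=2^{-|Y|}\,\Omega_0(\bar\phi,\phi),\tag{1}
$$
$$
\langle\phi,\phi',\chi,\chi'|G_2\rangle=2^{-|Y|}\sum_z\langle\chi|h_z\rangle\langle\chi'|h_z\rangle\,\Omega_z(\bar\phi,\bar\phi').\tag{2}
$$

By Cauchy–Schwarz, $\sum_z|\langle\chi|h_z\rangle\langle\chi'|h_z\rangle|\le1$. To bound both expressions in modulus by $2^{\nu-|Y|}$, it therefore suffices to prove $|\Omega_z|\le2^\nu$.

Let $v^*$ denote the partner of $v$, and set $y_{v^*}=0$ if $v$ is unpaired. Substitute $s'=s+y$. Since $q(s)+q(s+y)=q(y)+\sum_vs_vy_{v^*}$, we obtain

$$
\Omega_z=\sum_{y:\,Ay=z}(-1)^{q(y)}\prod_vf_v(y_v,y_{v^*}),
\qquad
f_v(i,j):=\sum_{r\in\mathbb F_2}(-1)^{rj}\alpha_v(r)\,\alpha'_v(r+i).
$$

Cauchy–Schwarz gives $|f_v|\le1$, and Parseval's identity gives $\sum_{i,j}|f_v(i,j)|^2=2$. So for each pair $\{u,v\}$, the function $g_{uv}(i,j)=|f_u(i,j)f_v(j,i)|$ takes values in $[0,1]$ that sum to at most $2$. Such a function is a convex combination of indicators of subsets of $\mathbb F_2^2$ with at most two points.

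Now
$$|\Omega_z|\le\sum_{y:\,Ay=z}\ \prod_{\{u,v\}\in P}g_{uv}(y_u,y_v).$$
The right side is linear in each $g_{uv}$, so it is enough to bound it when every $g_{uv}$ is such an indicator. A nonempty subset of $\mathbb F_2^2$ with at most two points is an affine subspace of dimension at most one. The vectors being counted thus form either the empty set or a coset of a feasible subspace. There are at most $2^\nu$ of them.

To attain the bound, take an axial subspace of dimension $\nu$ and choose a vanishing variable from each pair. Put the chosen variables in state $|0\rangle$, in both copies in the case of $G_2$. Put all other measured qubits in state $|+\rangle$.

Then $q$ vanishes on every contributing string, and $\Omega_0$ counts the solutions of $Ay=0$ in which the chosen variables vanish. So $\Omega_0=2^\nu$. Only $z=0$ contributes to (2), and both (1) and (2) equal $2^{\nu-|Y|}$. ∎

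The upper bound in this proof covers arbitrary product states. This is why one reduction handles the seven hard sets and the geometric measure together.

#### 3.2.2 The menu gadget

A *menu* has a set of variables, called its *scope*, and a nonempty list of *options*. Each option is a system of linear equations on the scope. A *menu system* is a set $X$ of variables with a collection of menus. A *selection* picks one option from each menu. Let $\mu$ be the largest dimension, over all selections, of the common solution space in $\mathbb F_2^X$. An equation that must always hold is a menu with one option.

A family of menu systems is *local* if the variables and menus are placed on $\mathbb Z^d$ with $O(1)$ per site, and each menu has $O(1)$ options and $O(1)$ variables, all at its own or neighboring sites.

**Lemma 7.** *A local menu system with $N$ menus can be converted in polynomial time into a pair system with $\nu_0=\nu=\mu+N$. The graphs $G_1$ and $G_2$ are lattice graphs on the same sites, and the two variables of each pair share a site.*

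*Proof.* Keep the variables $X$, and treat each menu as follows.

- For each option $j$, create a *register*. It has a variable $t_{j,x}$ for each $x$ in the scope, and one spare variable $t_{j,*}$.
- Impose the equations of option $j$ on the variables $t_{j,x}$.
- Impose $x=\sum_jt_{j,x}$ for each $x$ in the scope.
- For every two variables in different registers, create a fresh copy of each, using equality checks. Declare the two copies a pair.

Place all new variables and checks at the site of the menu. This gives the locality claims.

Given an optimal selection, set the unselected registers to zero and leave the spare variables of the selected registers free. The solutions form an axial subspace of dimension $\mu+N$. Hence $\nu_0\ge\mu+N$.

Conversely, let $K$ be feasible. Call a register variable *active* if it does not vanish on $K$. By feasibility, two active variables in different registers of one menu are equal on $K$. For each menu, we select an option and impose one more linear condition.

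- If some register $j$ contains all active variables of the menu, select option $j$ and impose $t_{j,*}=0$.
- Otherwise, all active variables of the menu are equal on $K$, since two in the same register both equal one in another register. Impose that they vanish, and select any option.

The resulting subspace has dimension at least $\dim K-N$. Each of its vectors is determined by its restriction to $X$, and that restriction satisfies every selected option. Thus $\dim K-N\le\mu$. ∎

#### 3.2.3 From Hamming weight to rank

Our construction will penalize a matrix of errors by its rank. For hardness of approximation, we need many errors to force a large rank. This fails for general matrices, but it holds once the entries are split into two suitable sets.

**Lemma 8.** *Let $b$ divide $w$. In time $2^{O(b^2)}+\mathrm{poly}(w)$, one can two-color $[w]^2$ with the following property. If the nonzero entries of $R\in\mathbb F_2^{w\times w}$ all have the same color, then there are at most $(4w^2/b)\operatorname{rank}R$ of them.*

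*Proof.* Color $[b]^2$ at random. There are at most $2^{2br}$ matrices of size $b\times b$ and rank $r$. If one has more than $4br$ nonzero entries, these share a color with probability at most $2^{-4br}$. Since $\sum_{r\ge1}2^{-2br}<1$, some coloring admits no such matrix. We find one by exhaustive search.

Tile $[w]^2$ with this coloring. Each of the $(w/b)^2$ tiles of $R$ has rank at most $\operatorname{rank}R$, and so has at most $4b\operatorname{rank}R$ nonzero entries. ∎

#### 3.2.4 The lattice construction

**Lemma 9.** *Fix $d\ge2$. Let $F$ be a sparse formula with $M$ clauses, let $w$ be the least power of two with $w^d\ge3M$, and let $b\le w$ be a power of two. In time $2^{O(b^2)}\mathrm{poly}(M)$, one can compute an integer $\mu_0$ and a local menu system in a box of size $O(w\log w)\times w\times\dots\times w$ such that*
$$\mu_0-\mu\ \ge\ \frac{b}{4w^2}\,\mathrm{unsat}(F),$$
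*and $\mu=\mu_0$ if $F$ is satisfiable.*

*Proof.* We route the value of each formula variable to the clauses that use it.

*Packets.* Call the points of $[w]^d$ *cells*, and encode each coordinate in binary. Give the formula variables distinct cells, and separately give the clauses distinct cells. Each occurrence of a variable in a clause is a *packet*, which must travel from the variable's cell to the clause's cell.

Sort the packets into $3\Delta$ *classes*, according to their index among the occurrences of the variable and their position in the clause. Packets of one class have distinct origins and distinct destinations, so their journeys extend to a permutation of the cells. Theorem 3 routes each class in $T=2d\log_2w-1$ steps. At step $t$, a packet either stays put or flips one bit of its cell, and that bit depends only on $t$. Packets of one class never share a cell.

Place $T+1$ copies $B_0,\dots,B_T$ of $[w]^d$ side by side along the first axis. The position of a packet after step $t$ is recorded in $B_t$.

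*Channels.* For step $t$, choose a second axis so that the bit being flipped belongs to it or to the first axis. Fixing the other $d-2$ coordinates defines a *slice*, which no packet leaves during this step. In a slice, $B_{t-1}$ and $B_t$ appear as a left and a right $w\times w$ square. Rows run along the first axis, through both squares. We write $(i,j)$ for row $i$ and column $j$ of a square.

Group the packets at step $t$ by four attributes: their slice, their class, whether they flip the bit, and the color that Lemma 8 gives their position $(i,j)$ in the left square. Call each group a *channel*. The packets of a channel have distinct positions. All of them go from $(i,j)$ on the left to $(\xi(i),\zeta(j))$ on the right, for permutations $\xi,\zeta$ of $[w]$ that depend only on the channel.

Give each channel its own variables $u_1,\dots,u_w$, and two variables $\sigma_p,\sigma'_p$ for each of its packets $p$. For each $j\in[w]$, impose

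$$
\sum_{p\text{ starting in column }j}(\sigma_p+\sigma'_p)=0.\tag{3}
$$

Suppose $p$ starts in row $i$, and let $\beta\in\mathbb F_2$. We call the equation $\sigma_p=\beta u_i$ *sending* $\beta$, and the equation $\sigma'_p=\beta u_i$ *receiving* $\beta$.

*Menus.* Apart from fixed equations, there are three kinds.

- Each formula variable has a menu at its cell in $B_0$. Option $\beta\in\mathbb F_2$ sends $\beta$ for all of its packets at step $1$.
- For $1\le t<T$, each packet has a menu at its cell in $B_t$. Option $\beta$ receives $\beta$ at step $t$ and sends $\beta$ at step $t+1$.
- Each clause has a menu at its cell in $B_T$, with one option for each satisfying assignment to its variables. That option receives the assigned values at step $T$.

*Locality.* Put $\sigma_p$ and $\sigma'_p$ at the sites where $p$ starts and ends the step. The variables $u_i$ and the equations (3) still involve distant sites. For each channel, define the following connected regions of its two squares.

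- $U_i$ consists of row $i$ of both squares, together with column $i$ and row $\xi(i)$ of the right square.
- $W_j$ consists of column $j$ of the left square, row $j$ of both squares, and column $\zeta(j)$ of the right square.

The region $U_i$ contains every menu that uses $u_i$. Replace $u_i$ by one copy at each site of $U_i$, and equate the copies along a spanning tree. Each menu uses the copy at its own site.

The region $W_j$ contains every term of the $j$th equation (3). Take a spanning tree of $W_j$, and add one variable per tree edge, placed at either endpoint. Replace (3) by one equation per site, saying that the incident tree variables and the terms located there sum to zero. These equations have a solution in the tree variables exactly when (3) holds, and that solution is unique.

A site lies in at most five regions of any one channel, and in the squares of at most $24\Delta$ channels. The system is therefore local.

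*Dimension.* Fix a selection. For each channel, let $R\in\mathbb F_2^{w\times w}$ have a $1$ at $(i,j)$ exactly when a packet of the channel starts there and its sent and received bits differ. Every variable is determined by the vectors $u$, and the equations (3) say that $u^{\mathsf T}R=0$. Let $\mu_0$ be $w$ times the number of channels. The solution space has dimension

$$
\mu_0-\sum_{\text{channels}}\operatorname{rank}R .
$$

If $F$ is satisfiable, we can pass along the values of a satisfying assignment. Every $R$ is then zero, so $\mu=\mu_0$.

For an arbitrary selection, the menus in $B_0$ define an assignment. If it violates a clause, then some packet of that clause is finally received with a bit different from the one first sent. The intermediate menus never change the bit, so this packet contributes a nonzero entry to some $R$. Different clauses give different entries. The matrices therefore have at least $\mathrm{unsat}(F)$ nonzero entries in total. The nonzero entries of each matrix share a color, so Lemma 8 gives $\sum\operatorname{rank}R\ge b\cdot\mathrm{unsat}(F)/(4w^2)$. ∎

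#### 3.2.5 Completing the reduction

*Proof of Theorem 5.* Apply Lemmas 9, 7 and 6 in turn. We obtain a lattice graph $G_2$ with $n=O(w^d\log w)=O(M\log M)$ vertices, where $c$ depends only on $d$. It satisfies

$$
E_S(G_2)=2(|Y|-N-\mu_0)+2(\mu_0-\mu).\tag{4}
$$

The first term is known to the reduction.

For part 1, take $d=2$ and $b=1$, so that the reduction runs in polynomial time. The integer $\mu_0-\mu$ is zero if $F$ is satisfiable and positive otherwise. An estimate of (4) to within $1/3$ thus decides satisfiability. The graph has width $w$, and both $w^2$ and $n/\log n$ are $O(M)$. Either runtime in the statement would give a $2^{o(M)}$-time algorithm, contradicting ETH.

For part 2, start from a sparse formula $F_0$ with $M_0$ clauses, where $M_0$ is large. Obtain $F$ from Theorem 2 and put $L=\lceil\log_2M_0\rceil$. Then $w^d=\Theta(M)=O(M_0L^a)$ and $\log w=\Theta(L)$.

Let $b$ be the largest power of two not exceeding $w/L^a$. Since $d\ge2$, we have $b^2=O(M_0/L^a)$. The reduction therefore runs in time $2^{o(M_0)}$.

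If $F_0$ is satisfiable, then $\mu_0-\mu=0$. Otherwise,
$$\mu_0-\mu\ge\frac{\gamma Mb}{4w^2}=\Omega\big(w^{d-1}/L^a\big).$$
Set $\epsilon=1/\lceil wL^{a+2}\rceil$. Then $\epsilon n=O(w^{d-1}/L^{a+1})$, so an estimate of (4) to within $\epsilon n$ decides $F_0$.

Finally, $\epsilon^{-d}=O(M_0L^{a+d(a+2)})$ and $\log(1/\epsilon)=\Theta(L)$. With $\kappa=a+d(a+2)+1$, the runtime in the statement would be $2^{O(M_0/L)}$. This again contradicts ETH. ∎

### 3.3 Hardness on planar graphs

The doubled graph $G_2$ need not be planar. When the checks may be left unmeasured, we can use $G_1$ instead and remove its crossings.

**Theorem 10.** *Assume ETH and let $d=2$. For a large enough constant $c$, both parts of Theorem 5 hold for $E_S(G,Q)$ on planar lattice graphs, where $Q$ is part of the input.*

*Proof.* Take the pair system from the proof of Theorem 5. Draw $G_1$ with straight edges in general position, with each vertex within distance $1/4$ of its site. The pairs are disjoint and each lies at one site. We may therefore draw the two variables of each pair so close together that their edge crosses nothing. All crossings then involve edges from variables to checks, and each such edge has $O(1)$ crossings.

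We replace each crossing by the standard three-XOR crossover [McC81]. Orient the edges from variables to checks. At a crossing, put new variables $x,y$ on the two incoming arms, $x',y'$ on the respective opposite arms, and $z$ at the center. Add the checks

$$x+y+z=0,\qquad x+y'+z=0,\qquad x'+y+z=0 .$$

Each check fits in its own sector between consecutive arms, so the gadget is planar. Together they say that $z=x+y$, $x'=x$ and $y'=y$.

On each incoming arm, add a check equating the new variable with the preceding variable along the original edge. The original check now uses the last variable along that edge. The resulting graph is planar.

Assign the new vertices for each crossing to the site nearest that crossing. For each of the two crossing edges, this is the site of one of its endpoints. The result is thus a lattice graph in the same box, with a larger constant $c$.

The new variables are unpaired, and each old solution extends to exactly one new solution. Every new solution arises in this way. Hence $\nu$ and $\nu_0$ are unchanged. For the new system, Lemma 6 gives
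$$E_S(G_1,Y)=(|Y|-N-\mu_0)+(\mu_0-\mu).$$
The proof of Theorem 5 now applies with this identity in place of (4). ∎

## Statement on AI Use

The proofs and text of this paper were produced by Claude, an AI system.
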